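# Second Level Algebraic Model Counting Beyond Definability

Claude

*Autonomous unpublished manuscript*

*Complete proofs are given in Appendix A.*

**Abstract.** Second level algebraic model counting (2AMC) captures maximum a posteriori inference, expected utility maximization and probabilistic inference with stable models. Kiesel, Totis and Kimmig proposed to exempt an inner variable from the order constraints of compilation when the outer variables define it. We extend this exemption to variables that are not defined. We assume that the transformation between the two levels is multiplicative, and that either it is monotone or the outer semiring embeds into a ring. All three tasks meet these assumptions. Suppose that fixing the outer variables always splits the inner ones into independent components of at most $b$ variables, and that no variable has more than $\Delta$ possible partners in its components. Then 2AMC can be solved in time $s^{O_b(\log(\Delta+2))}$ on a structured sd-DNNF of size $s$, whatever its vtree. This is polynomial for bounded $\Delta$, and the logarithmic growth of the exponent is optimal under the Strong Exponential Time Hypothesis. Our full theorem also admits certain unstructured circuits. It contains the corrected form of the theorem of Kiesel et al. and its generalization by Wang et al. to marginally deterministic sd-DNNFs. By a lower bound of Arenas et al., it allows exponentially smaller circuits than either.

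## 1 Introduction

Inference in probabilistic logic programming is commonly reduced to algebraic model counting (AMC), which takes linear time once the program has been compiled into an sd-DNNF (Kimmig et al., 2017). Maximum a posteriori inference (MAP), maximizing expected utility (MEU) and computing success probabilities under the stable model semantics (SUCC$^{sm}$) do not fit this scheme. For each assignment to the *outer* variables $\mathbf X_O$, they aggregate over the *inner* variables. They then transform the results and aggregate again. Kiesel et al. (2022) unified these tasks as second level algebraic model counting (2AMC).

The classical approach to such problems forces the outer variables to the top of the circuit (Oztok et al., 2016). The main theorem of Kiesel et al. relaxes this for multiplicative transformations: an inner variable may be decided early if the outer variables *define* it. Wang et al. (2024, Theorem 7) showed that order constraints of this form do not suffice on their own. The theorem needs the further hypothesis of *$\mathbf X_O$-determinism*, a form of marginal determinism. Wang et al. also showed that for multiplicative transformations this hypothesis alone is enough. To our knowledge, theirs is the most general published condition of this kind.

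Under either result, a circuit may not branch on an open inner choice while outer variables remain below it. We show that it often may. A defined variable is independent of the other inner variables and has one possible value. We allow several values, and we allow small groups of variables to depend on each other. The groups may change with the outer assignment and may be scattered over the circuit. A single outer assignment can then have exponentially many extensions.

We contribute the following.

- We weaken definability in two ways, to *semi-defined* variables and to *$(b,\Delta)$-decoupled* sets. If the transformation is multiplicative, and it is monotone or the outer semiring lies in a ring, both kinds of variables can be compiled as if they were outer. The first kind keeps evaluation linear. The second needs a weak form of structuredness and gives time $s^{O_b(\log(\Delta+2))}$ (Theorem 8).
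- We show that the admissible circuits can be exponentially smaller than $\mathbf X_O$-deterministic ones, and superpolynomially smaller even if they must be structured (Lemma 6). This uses lower bounds of Arenas et al. (2026).
- We show that the structuredness condition cannot be dropped unless P = NP. Under the Strong Exponential Time Hypothesis (SETH), the exponent must grow logarithmically in $\Delta$ and exponentially in $b$ (Theorem 15).

Several of our tools have precedents. Negative weights are used to eliminate quantifiers by Van den Broeck et al. (2014). Products of copies are standard for finitely ambiguous automata (Stearns and Hunt, 1985) and structured circuits (Pipatsrisawat and Darwiche, 2008; Nakamura et al., 2026). We also use the link between circuits and rectangles (Bova et al., 2016) and a variant of universal sets (Naor et al., 1995). Lemma 12 is in the spirit of the cluster expansions of statistical physics. The exchange argument behind Lemma 14 is inspired by the product test for quantum states (Harrow and Montanaro, 2013).

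## 2 Preliminaries

We write $\mathit{int}(V)$ for the set of assignments to the variables $V$, viewed as sets of literals. The projection of a set $S$ of assignments to $C$ is $S|_C$. Logarithms are binary.

**Definition 1 (2AMC; Kiesel et al., 2022).** An instance $A$ consists of a propositional theory $\mathcal T$ over $\mathbf X_O\sqcup\mathbf X_I$, commutative semirings $(\mathcal S_O,+,\cdot)$ and $(\mathcal S_I,\oplus,\otimes)$, labelings $\alpha_O$ and $\alpha_I$ of the outer and inner literals by elements of these semirings, and a transformation $t:\mathcal S_I\to\mathcal S_O$ with $t(0)=0$. For a set $S$ of assignments to some inner variables let
$$w(S)=\bigoplus_{\mathbf y\in S}\bigotimes_{l\in\mathbf y}\alpha_I(l).$$
Let $S_{\mathbf x}$ be the set of models of $\mathcal T$ conditioned on $\mathbf x$, and let $\alpha_O(\mathbf x)=\prod_{l\in\mathbf x}\alpha_O(l)$. Then
$$\mathrm{2AMC}(A)=\sum_{\mathbf x\in\mathit{int}(\mathbf X_O)}\alpha_O(\mathbf x)\cdot t(w(S_{\mathbf x})).$$

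Note that $w(S\times S')=w(S)\otimes w(S')$. We assume $\mathbf X_O\ne\emptyset$ and charge unit cost for semiring operations and for $t$. The three tasks are as follows.

- **MAP** has $\mathcal S_I=(\mathbb R_{\ge0},+,\cdot)$, $\mathcal S_O=(\mathbb R_{\ge0},\max,\cdot)$ and $t=\mathit{id}$.
- **MEU** has the expected utility semiring on $\{(p,pu):p\ge0,\ u\in\mathbb R\}$ as inner semiring, with coordinatewise sum and $(p,v)\otimes(p',v')=(pp',pv'+p'v)$. The outer semiring is max-plus, and $t(p,v)=v$ for $p>0$. The outer variables are the decisions. Each assignment to the decisions and probabilistic facts extends to exactly one model.
- **SUCC$^{sm}$** has the pairs of natural numbers $n_1\le n_2$ with coordinatewise operations as inner semiring. They count the models of the query and all models. The outer variables are the probabilistic facts, $\mathcal S_O=(\mathbb R_{\ge0},+,\cdot)$, and $t(n_1,n_2)=n_1/n_2$ for $n_2>0$.

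**Example 1 (Running Example).** Let $\mathcal T_{ex}$ describe the stable models of
$$0.4::x\qquad y_1\leftarrow x,\mathit{not}\,y_2\qquad y_2\leftarrow x,\mathit{not}\,y_1\qquad\{y_3\}\leftarrow x$$
with $\mathbf X_O=\{x\}$. If $x$ is false, so are all $y_i$. Otherwise exactly one of $y_1,y_2$ holds and $y_3$ is arbitrary.

An *sd-DNNF* is a circuit of and-nodes and or-nodes over literals. The children of an and-node have disjoint variable sets. The children of an or-node have equal variable sets and are pairwise inconsistent. We assume that circuits mention all variables, that they are satisfiable, and that constants have been propagated away. Hence every node is satisfiable. The size $|\mathcal T|\ge2$ counts nodes and edges. A *proof tree* starts at the root and keeps one child of each or-node and all children of each and-node. Proof trees correspond bijectively to models.

A *vtree* is a binary tree whose leaves are the variables. A circuit is *structured* if there is a vtree such that every and-node has two children whose variables lie in the two subtrees of some vtree node. OBDDs and SDDs can be translated into structured sd-DNNFs in polynomial time.

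**Definition 2 ($\mathbf Z$-Determinism, Tail).** An sd-DNNF is *$\mathbf Z$-deterministic* if, at each or-node that mentions a variable of $\mathbf Z$, no assignment to $\mathbf Z$ is consistent with two children. The *tail* of an and-node that mentions a variable of $\mathbf Z$ is the set of models of the conjunction of those children that mention none.

## 3 Weakening Definability

We first make precise how a conditioned theory falls into independent parts.

**Definition 3 (Components).** Let $\emptyset\ne S\subseteq\mathit{int}(V)$. A set $C\subseteq V$ *splits* $S$ if $S=S|_C\times S|_{V\setminus C}$. The minimal nonempty sets that split $S$ are its *components*. $S$ is *prime* if $V$ is its only component.

Equivalently, $C$ splits $S$ if exchanging the $C$-parts of two members of $S$ always gives members of $S$. Such sets are closed under complement and intersection. Thus the components partition $V$, and $S$ is the product of its projections to them. These projections are prime.

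**Definition 4 (Semi-Defined, Decoupled).** Let $\mathbf x$ range over the outer assignments with $S_{\mathbf x}\ne\emptyset$.

- An inner variable $y$ is *semi-defined* if $\{y\}$ is a component of every $S_{\mathbf x}$ and at least one of the three states *forced true*, *forced false* and *free* occurs for no $\mathbf x$.
- The *interaction graph* $G$ of $\mathbf K\subseteq\mathbf X_I$ joins two variables of $\mathbf K$ if they share a component of some $S_{\mathbf x}$. The set $\mathbf K$ is *$(b,\Delta)$-decoupled* if $G$ has maximum degree at most $\Delta$, and every component of an $S_{\mathbf x}$ that meets $\mathbf K$ lies within $\mathbf K$ and has at most $b$ variables.

Both notions depend only on the theory and not on its circuit. A variable is defined by $\mathbf X_O$ exactly if it is semi-defined and never free. One can always take $b\le\Delta+1$.

**Example 2 (cont.).** No inner variable of $\mathcal T_{ex}$ is defined by $x$. However, $y_3$ is semi-defined and $\{y_1,y_2\}$ is $(2,1)$-decoupled. Now take $n$ copies of the rules and replace $x$ in each by any atom defined by the probabilistic facts. The parameters stay the same, while $S_{\mathbf x}$ can have $4^n$ members.

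**Definition 5 (Relaxed sd-DNNF).** Let $\mathbf E,\mathbf K\subseteq\mathbf X_I$ be disjoint and let $\mathbf Z=\mathbf X_O\cup\mathbf E\cup\mathbf K$. The *scope* of a node is the set of variables from $\mathbf Z$ that it mentions. The *shape* of a model is the family of nonempty scopes in its proof tree. An sd-DNNF is *$(\mathbf E,\mathbf K)$-relaxed* if it is $\mathbf Z$-deterministic and models that agree on $\mathbf X_O\cup\mathbf E$ have the same shape.

The first requirement treats $\mathbf E\cup\mathbf K$ like outer variables. It is vacuous if $\mathbf E\cup\mathbf K=\mathbf X_I$. The second requirement follows from the first if $\mathbf K=\emptyset$. It also holds in every structured sd-DNNF, since there the variable sets in each proof tree are exactly those of the vtree nodes.

**Lemma 6 (Separation).** Each of the following holds for infinitely many $n$.

(a) Some theory with a single, semi-defined inner variable $y$ has a $(\{y\},\emptyset)$-relaxed sd-DNNF of size $n^{O(1)}$, while its $\mathbf X_O$-deterministic sd-DNNFs have size $2^{\Omega(n)}$.

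(b) Some theory with a single inner variable $y$, which is not semi-defined, has a structured sd-DNNF of size $n^{O(1)}$, while its $\mathbf X_O$-deterministic sd-DNNFs have size $n^{\Omega(\log n)}$. Here $\{y\}$ is $(1,0)$-decoupled and the small circuit is $(\emptyset,\{y\})$-relaxed.

*Proof (Sketch).* An $\mathbf X_O$-deterministic circuit for $\neg y\vee f(\mathbf X_O)$ yields a decomposable circuit for $\neg f$. Arenas et al. (2026) give functions $f$ for which such circuits are large. ∎

Next we state what we need from the transformation. Like Kiesel et al., we constrain it only on values that can arise.

**Definition 7 (Multiplicative Transformation).** Given an $(\mathbf E,\mathbf K)$-relaxed circuit, the *relevant values* are the $w$-values of its tails and the values $w(S_{\mathbf x}|_C)$ for components $C\subseteq\mathbf E\cup\mathbf K$ of $S_{\mathbf x}$. We call $t$ *multiplicative* if it is a monoid homomorphism from some submonoid $M$ of $(\mathcal S_I,\otimes)$ that contains the relevant values to $(\mathcal S_O,\cdot)$. We consider two further conditions.

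- **(Ring)** $\mathcal S_O$ is a subsemiring of a commutative ring whose operations have unit cost.
- **(Mono)** Membership in $M$ can be tested at unit cost, and $t(a)+t(a\oplus c)=t(a\oplus c)$ for all $a,c\in\mathcal S_I$ with $a\in M$ and $a\oplus c\in M$.

If $+$ is $\max$, the equation in (Mono) says that $t$ is monotone on $M$.

**Theorem 8 (Tractable 2AMC with Relaxed sd-DNNFs).** Let $A$ be a 2AMC instance and let $\mathbf E,\mathbf K\subseteq\mathbf X_I$ be disjoint. Assume that

1. the variables in $\mathbf E$ are semi-defined and $\mathbf K$ is $(b,\Delta)$-decoupled,
2. $\mathcal T$ is an $(\mathbf E,\mathbf K)$-relaxed sd-DNNF,
3. $t$ is multiplicative, and
4. if $\mathbf E\cup\mathbf K\ne\emptyset$, then (Ring) or (Mono) holds.

Given $A$, $\mathbf E$, $\mathbf K$, $b$ and a missing state for each variable in $\mathbf E$, one can compute $\mathrm{2AMC}(A)$ deterministically in time
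$$|\mathcal T|^{\,c(b)\log(\Delta+2)},\qquad\text{where } c(b)=(b+1)^{O(b)}.$$
If $\mathbf K=\emptyset$, the time is $O(|\mathcal T|)$.

*Proof (Sketch).* New labels turn $\mathbf E$ into outer variables. We write the contribution of $\mathbf K$ as a weighted sum over product sets contained in $S_{\mathbf x}|_{\mathbf K}$, and we check containment with a few synchronized copies of the circuit. A dynamic program then evaluates the sum. A rank argument shows that it needs few states. Section 4 describes these steps. ∎

The case $\mathbf E=\mathbf K=\emptyset$ is the result of Wang et al. for multiplicative $t$. It includes the main theorem of Kiesel et al. once $\mathbf X_O$-determinism is added, even under their condition on observable values (Lemma ii in the appendix).

All three tasks satisfy conditions 3 and 4. For MAP and SUCC$^{sm}$ take $M=\mathcal S_I$. Then MAP satisfies (Mono) and SUCC$^{sm}$ satisfies (Ring).

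For MEU take $M=\{(1,u):u\in\mathbb R\}\cup\{(0,0)\}$, on which $t$ is a homomorphism. By Lemma i, every relevant value is $w(S_{\mathbf x}|_C)$ for some $C$ that splits $S_{\mathbf x}$. Each assignment to the probabilistic facts in $C$ has exactly one extension in $S_{\mathbf x}|_C$, so this value has first coordinate $1$. Finally, $a\in M$ and $a\oplus c\in M$ imply $a=(0,0)$ or $c=(0,0)$, which gives (Mono).

Taking $\mathbf K=\mathbf X_I$ removes all order constraints.

**Corollary 9 (Arbitrary Vtrees).** If $\mathbf X_I$ is $(b,\Delta)$-decoupled, the values of MAP, MEU and SUCC$^{sm}$ can be computed on every structured sd-DNNF $\mathcal T$ in time $|\mathcal T|^{c(b)\log(\Delta+2)}$. This is polynomial for bounded $\Delta$ and quasi-polynomial for bounded $b$.

For SUCC$^{sm}$ it is enough that the choices are decoupled. Derived atoms, including the query, may depend on all of them.

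**Corollary 10 (Arbitrary Queries).** Let $\mathcal T$ be a structured sd-DNNF for the stable models of a program with probabilistic facts $\mathbf X_O$. Suppose that $\mathbf X_O\cup\mathbf K$ defines all other variables, and that $\mathbf K$ is $(b,\Delta)$-decoupled in the projection of $\mathcal T$ to $\mathbf X_O\cup\mathbf K$. Then SUCC$^{sm}(q)$ can be computed for every atom $q$ in time $|\mathcal T|^{O(c(b)\log(\Delta+2))}$.

## 4 The Algorithm

Throughout this section, $A$ satisfies the hypotheses of Theorem 8, and *efficiently* means within its time bound.

**Lemma 11 (Relabeling).** In linear time one can find outer labels for the literals over $\mathbf E$ such that moving $\mathbf E$ to the outer variables preserves the value of $A$. Under (Ring), the labels lie in the ring.

*Proof (Sketch).* The two labels of a variable must sum to the transformed value of each state that occurs. At most two states occur, and the resulting equations can be solved. ∎

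From now on let $\mathbf E=\emptyset$. The graph $G$ can be computed efficiently (Lemma iii). A *candidate* is a nonempty clique of $G$ with at most $b$ vertices. A *piece* is a pair $(C,U)$ of a candidate $C$ and a nonempty $U\subseteq\mathit{int}(C)$. A *pattern* $P$ is a set of pieces whose candidates form a partition $\pi(P)$ of $\mathbf K$. We write $\langle P\rangle\subseteq\mathit{int}(\mathbf K)$ for the product of its sets $U$.

**Lemma 12 (Expansion).** One can efficiently compute weights $\gamma(C,U)$, in the ring under (Ring) and in $\mathcal S_O$ under (Mono), with the following property. Let $S=S_{\mathbf x}|_{\mathbf K}\ne\emptyset$. Let $\Omega$ be any set of partitions of $\mathbf K$ into candidates that includes all refinements of the partition into components of $S$. Then
$$t(w(S))=\sum_{P:\ \pi(P)\in\Omega,\ \langle P\rangle\subseteq S}\ \ \prod_{(C,U)\in P}\gamma(C,U).$$

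*Proof (Sketch).* Under (Mono), the pattern formed by the components absorbs all others. Under (Ring), Möbius inversion gives weights such that a partition contributes zero whenever one of its parts meets two components. ∎

**Example 3 (cont.).** Let $w$ count models and let $t(k)=1/k$ for $k>0$. A piece that fixes one variable has weight $1$, and a piece that leaves one variable free has weight $-3/2$. The free variable $y_3$ thus contributes $1+1-3/2=1/2$. The component $\{y_1,y_2\}$ receives $2$ from the partition into singletons and $-3/2$ from the partition with one part.

Although $\langle P\rangle$ can be exponentially large, a few of its members decide containment.

**Lemma 13 (Tests).** One can efficiently compute a number $d$ with $1\le d\le(b+1)^{O(b)}\log(\Delta+2)$ and members $U[1],\dots,U[d]\in U$ for each piece $(C,U)$ such that the following holds. For a pattern $P$, let $P[i]$ be the union of the $U[i]$ over its pieces. Then $\langle P\rangle\subseteq S_{\mathbf x}|_{\mathbf K}$ if and only if $P[1],\dots,P[d]\in S_{\mathbf x}|_{\mathbf K}$.

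*Proof (Sketch).* A violation involves one component and the at most $b$ pieces that meet it. A small family of tests covers all such local situations. ∎

A set *crosses* $V$ if it meets both $V$ and its complement. At a node with scope $V$, the dynamic program must remember the pieces that cross $V$. Only $O(\log|\mathcal T|)$ components can cross at once, but this alone gives $|\mathcal T|^{O_b(\log|\mathcal T|)}$ states. The next lemma is what makes the algorithm polynomial. It refers to the scopes and shapes of the binarized circuit $\mathcal U$ from Appendix A.1.

**Lemma 14 (Crossing Families).** For each scope $V$ one can efficiently compute a list $\Lambda_V$ with $|\mathcal T|^{O(b^2\log(\Delta+2))}$ entries. Each entry is a family of $O(b\log|\mathcal T|)$ disjoint candidates that cross $V$. If $V$ is in the shape of the models extending $\mathbf x$, and $\pi$ refines the partition into components of $S_{\mathbf x}|_{\mathbf K}$, then the parts of $\pi$ that cross $V$ form an entry of $\Lambda_V$.

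*Proof (Sketch).* Exchanging a component between two models with the same outer assignment gives two models again. For crossing families that are far enough apart in $G$, this symmetry yields a triangular matrix with one row per family and rank $O(|\mathcal T|^2)$. Random sampling extends the bound to all families. ∎

## 5 Lower Bounds

Theorem 8 raises three questions.

- **Q1:** Can the condition on shapes be dropped?
- **Q2:** Must the exponent grow with $\Delta$?
- **Q3:** Must it grow exponentially with $b$?

We answer them under standard assumptions. The Exponential Time Hypothesis (ETH) excludes time $2^{o(n)}$ for 3-SAT with $n$ variables. SETH excludes time $2^{(1-\varepsilon)n}\mathrm{poly}(n,m)$ for CNF-SAT with $m$ clauses, for every $\varepsilon>0$.

**Theorem 15 (Lower Bounds).** Consider MAP with rational labels, and let $0<\varepsilon<1$.

(a) It is NP-hard on arbitrary sd-DNNFs with a single inner variable.

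(b) Let $\ell\ge2$. Under SETH, it cannot be solved in time $O(|\mathcal T|^{\ell-\varepsilon})$ on structured sd-DNNFs for which $\mathbf X_I$ is $(2,2^\ell)$-decoupled. Under ETH, it cannot be solved in time $|\mathcal T|^{o(\log|\mathcal T|)}$ on structured sd-DNNFs with $b=2$ and unrestricted $\Delta$.

(c) Let $b\ge1$. Under SETH, it cannot be solved in time $O(|\mathcal T|^{2^b-\varepsilon})$ on structured sd-DNNFs with $b$ inner variables.

*Proof (Sketch).* For (b), the value of a component with two variables compares two $\ell$-bit strings, while the circuit stores only one bit for it. Parts (a) and (c) adapt known reductions for conjoining OBDDs (see Arenas et al., 2026, Section 4) and for intersecting automata (Wehar, 2016). ∎

For each fixed $b\ge2$, the optimal exponent is therefore $\Theta(\log\Delta)$ under SETH.

## 6 Conclusion

Definability is an extreme case of a more general reason for tractability, namely that the conditioned theory falls into small independent components. For MAP, MEU and SUCC$^{sm}$, inner variables in such components need no order constraints in a structured circuit. Evaluation stays polynomial as long as each of them has boundedly many possible partners.

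Our results concern worst-case complexity, and we have not implemented the algorithm. A gap remains between $2^b$ and $(b+1)^{O(b)}$ in the exponent. We also leave open the instances that satisfy neither (Ring) nor (Mono).

## Appendix A Full Proofs

### A.1 Auxiliary Lemmas

**Lemma i.** Let $\mathcal T$ be a $\mathbf Z$-deterministic sd-DNNF with $\mathbf Z\ne\emptyset$. Deleting all nodes without variables from $\mathbf Z$ gives an sd-DNNF $\mathcal T^{\mathbf Z}$ for the projection of $\mathcal T$ to $\mathbf Z$. For each model $\mathbf z$ of $\mathcal T^{\mathbf Z}$, the set of models of $\mathcal T$ conditioned on $\mathbf z$ is the product of the tails in the proof tree of $\mathbf z$.

*Proof.* Among the remaining nodes, only and-nodes lose children. All nodes are satisfiable and the children of an and-node share no variables. By induction, each remaining node therefore represents its projection to $\mathbf Z$. Hence $\mathbf Z$-determinism of $\mathcal T$ gives determinism of $\mathcal T^{\mathbf Z}$. The proof trees of $\mathcal T$ for models extending $\mathbf z$ arise from the unique proof tree of $\mathbf z$ by choosing proof trees for the deleted children independently. ∎

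The *observable values* of Kiesel et al. include the labels of all variables that are forced under some $\mathbf x$. They also include the values $w(S_{\mathbf x}|_{\mathbf X_I\setminus D})$ for sets $D$ of variables forced under $\mathbf x$.

**Lemma ii.** Let $\mathcal T$ be $\mathbf X_O$-deterministic and $\mathbf X_O$-first modulo definability in the sense of Kiesel et al. Then the value of each tail lies in the monoid generated by the observable values.

*Proof.* Suppose that a proof tree of $\mathcal T^{\mathbf X_O}$ contains two and-nodes whose tails have several members. These nodes and their ancestors mention an outer variable and an undefined inner variable, so they are mixed modulo definability. Their lowest common ancestor is an and-node. It has two mixed children, or one mixed child and another child with an undefined inner variable. Firstness modulo definability excludes both.

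So all tails in a proof tree, with at most one exception, consist of forced variables. Their values are products of observable labels. By Lemma i, the exceptional tail is $S_{\mathbf x}|_{\mathbf X_I\setminus D}$, where $D$ is the set of variables in the other tails. Every tail occurs in some proof tree. ∎

**The circuit $\mathcal U$.** Assume the hypotheses of Theorem 8 with $\mathbf E=\emptyset$, and let $\mathbf R=\mathbf X_I\setminus\mathbf K$. We modify $\mathcal T^{\mathbf Z}$ as follows. Each and-node is replaced by an or-node with one child and with *weight* $t(w(\text{tail}))$. Below it, we join the remaining children by a chain of binary and-nodes, ordered by their least variable in a fixed order of $\mathbf Z$. All other or-nodes get weight $1$. Call the result $\mathcal U$, and let $s\ge2$ with $s=O(|\mathcal T|)$ bound its size.

The new shape of a model depends only on its old shape. Indeed, the children's scopes at a branching and-node with scope $V$ are the maximal proper subsets of $V$ in the old shape. Thus all models extending $\mathbf x$ still have a common shape, which we call the *shape of $\mathbf x$*.

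Since $\mathbf K$ splits $S_{\mathbf x}$, Lemma i and multiplicativity show that the weights in the proof tree of any model extending $\mathbf x$ multiply to $t(w(S_{\mathbf x}|_{\mathbf R}))$. They also give
$$\mathrm{2AMC}(A)=\sum_{\mathbf x:\ S_{\mathbf x}\ne\emptyset}\alpha_O(\mathbf x)\cdot t(w(S_{\mathbf x}|_{\mathbf R}))\cdot t(w(S_{\mathbf x}|_{\mathbf K})).\tag{1}$$

**The circuit $\mathcal U^d$.** Its nodes are the $d$-tuples of nodes of $\mathcal U$ with a common scope. Its root is the tuple of roots.

- A tuple that contains an or-node is an or-node. Its children arise by replacing the first or-node in the tuple by one of its children. It inherits that node's weight if the node is in coordinate $1$, and has weight $1$ otherwise.
- A tuple of and-nodes that all divide the scope in the same way is an and-node over the two tuples of corresponding children.
- A tuple of literals is a leaf if its variable is in $\mathbf K$ or all its literals are equal.
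- All other tuples are false and occur in no proof tree.

**Lemma iii.**

(a) The proof trees of $\mathcal U^d$ correspond bijectively to the tuples $(\mathbf x,\mathbf y^1,\dots,\mathbf y^d)$ with all $\mathbf y^i\in S_{\mathbf x}|_{\mathbf K}$. The scopes in such a tree form the shape of $\mathbf x$, and its weights multiply to $t(w(S_{\mathbf x}|_{\mathbf R}))$.

(b) Given a set of permitted leaves, one can count in time $s^{O(d)}$ the proof trees that use only these leaves. One can also require that they contain a given scope $V$.

(c) $G$ can be computed in time $s^{O(2^b)}$.

*Proof.* (a) By induction, the proof trees of a tuple correspond to the tuples of proof trees of its entries that have the same scopes and the same outer literals. The weights are those of the first entry. At the root, equal outer literals already imply equal shapes.

(b) Count bottom-up. To require $V$, subtract the count obtained when all nodes with scope $V$ are set to zero.

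(c) Let $\emptyset\ne C\subseteq\mathbf K$ with $|C|\le b$. The *section* at $\mathbf z\in\mathit{int}(\mathbf Z\setminus C)$ is the set of $\mathbf u\in\mathit{int}(C)$ such that $\mathbf z\cup\mathbf u$ is a model of $\mathcal U$. For each nonempty $U\subseteq\mathit{int}(C)$, part (b) with $d=|U|$ counts the $\mathbf z$ whose section includes $U$. To do so, permit only constant tuples outside $C$, and list the members of $U$ on $C$. Inclusion-exclusion then tells us which nonempty sets occur as sections.

If some section on $C$ is prime, then $C$ lies within a component of some $S_{\mathbf x}$, because a section of a product is a product of sections. Conversely, if $C$ is a component of $S_{\mathbf x}$, the prime set $S_{\mathbf x}|_C$ is a section. So $G$ is the union of the cliques on those $C$ that have a prime section. ∎

### A.2 Proofs for Section 4

Under (Mono), we redefine $t$ to be $0$ outside $M$. This does not change the value of $A$, since $w(S_{\mathbf x})$ is a product of relevant values whenever $S_{\mathbf x}\ne\emptyset$. The equation in (Mono) then holds whenever $a\oplus c\in M$.

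**Proof of Lemma 11.** Let $y\in\mathbf E$. If its given missing state is *free*, put $\beta(l)=t(\alpha_I(l))$ for both literals $l$ of $y$. Otherwise we know a literal $l$ of $y$ such that $\neg l$ is never forced. Let $\sigma=t(\alpha_I(l)\oplus\alpha_I(\neg l))$ and $\beta(l)=t(\alpha_I(l))$. Put $\beta(\neg l)=\sigma-\beta(l)$ under (Ring) and $\beta(\neg l)=\sigma$ under (Mono).

In all cases, if $S_{\mathbf x}\ne\emptyset$, the $\beta$-labels of the literals in $S_{\mathbf x}|_{\{y\}}$ sum to $t(w(S_{\mathbf x}|_{\{y\}}))$. Each $\{y\}$ is a component. With $S'=S_{\mathbf x}|_{\mathbf X_I\setminus\mathbf E}$, multiplicativity and distributivity therefore give
$$t(w(S_{\mathbf x}))=\sum_{\mathbf e\in S_{\mathbf x}|_{\mathbf E}}\Big(\prod_{l\in\mathbf e}\beta(l)\Big)\cdot t(w(S')).$$
Conditioning $\mathcal T$ on $\mathbf x\cup\mathbf e$ leaves $S'$ if $\mathbf e\in S_{\mathbf x}|_{\mathbf E}$, and no models otherwise. So the value is preserved. This also shows that the new instance satisfies the hypotheses of Theorem 8 with $\mathbf E=\emptyset$ and the same $\mathbf K$, $b$ and $\Delta$. Under (Ring), its outer semiring is the ring. ∎

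**Proof of Lemma 12.** Write $\gamma(P)$ for the product of the weights in $P$.

*Case (Mono).* Put $\gamma(C,U)=t(w(U))$. Then $\gamma(P)$ is $0$ or $t(w(\langle P\rangle))$. If $\langle P\rangle\subseteq S$, then $w(S)=w(\langle P\rangle)\oplus c$ for some $c$. Hence $\gamma(P)+t(w(S))=t(w(S))$. The pattern formed by the components of $S$ and their projections occurs in the sum and has weight $t(w(S))$. It absorbs all other terms.

*Case (Ring).* For a partition $\pi$ of $V\subseteq\mathbf K$ into candidates and for $S'\subseteq\mathit{int}(V)$, let
$$\Phi_\pi(S')=\sum_{(U_C)_{C\in\pi}}\ \prod_{C\in\pi}\gamma(C,U_C),$$
where the sum is over the choices of nonempty sets $U_C\subseteq\mathit{int}(C)$ whose product is contained in $S'$. We define the weights by induction on $|C|$. For $S'\subseteq\mathit{int}(C)$ put
$$\delta_C(S')=\begin{cases}t(w(S'))-\sum_{\pi\ne\{C\}}\Phi_\pi(S')&\text{if $S'$ is nonempty and prime,}\\0&\text{otherwise.}\end{cases}$$
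Here $\pi$ ranges over partitions of $C$, so only smaller candidates are involved. Then put
$$\gamma(C,U)=\sum_{S'\subseteq U}(-1)^{|U\setminus S'|}\,\delta_C(S').$$
This takes $2^{O(2^b)}$ operations per candidate. Möbius inversion and $\delta_C(\emptyset)=0$ give $\Phi_{\{C\}}=\delta_C$. Hence, summing over all partitions of $C$,
$$\sum_{\pi}\Phi_\pi(S')=t(w(S'))\qquad\text{for prime }S'\subseteq\mathit{int}(C).\tag{2}$$

Let $\pi\in\Omega$ have a part $C$ that meets a component $D$ of $S$ without being contained in it. Fix the sets for all other parts and let $Y$ be their product. Put
$$S'=\{\mathbf u\in\mathit{int}(C):\ \mathbf u\cup\mathbf v\in S\text{ for all }\mathbf v\in Y\}.$$
The sum of $\gamma(C,U)$ over all nonempty $U$ with $U\times Y\subseteq S$ is $\delta_C(S')$. Since $D$ splits $S$, the set $S'$ is closed under exchanging $(C\cap D)$-parts. So $S'$ is empty or not prime, and $\delta_C(S')=0$. Therefore $\Phi_\pi(S)=0$.

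Only the refinements of the partition into components remain, and all of them lie in $\Omega$. For them, containment in $S$ is decided separately in each component. Their total contribution thus factorizes. By (2), it equals $\prod_D t(w(S|_D))=t(w(S))$, where $D$ ranges over the components. ∎

**Proof of Lemma 13.** Color $\mathbf K$ greedily with $\chi\le(\Delta+1)^3$ colors so that distinct variables at distance at most $3$ in $G$ have distinct colors. A *request* is a map from at most $b^2$ colors to $\{0,1,*\}$ that sends at most $b$ colors to $\{0,1\}$. There are at most $(3\chi+1)^{b^2}$ requests.

Choose a map $\theta$ from all colors to $\{0,1,*\}$ at random. Each color independently receives $*$ with probability $b/(b+1)$, and each of $0$ and $1$ with probability $1/(2b+2)$. Then $\theta$ extends a given request with probability at least
$$(2b+2)^{-b}\Big(\frac b{b+1}\Big)^{b^2}\ \ge\ p:=(2e(b+1))^{-b}.$$
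The method of conditional expectations finds a map that extends at least a fraction $p$ of the requests not yet extended. Repeating this gives maps $\theta_1,\dots,\theta_d$ that together extend all requests, with $d\le1+p^{-1}b^2\ln(3\chi+1)$. The time is polynomial in $d$ and the number of requests.

View $\theta_i$ as a partial assignment to $\mathbf K$, where $*$ means unassigned. Let $U[i]$ be a member of $U$ consistent with $\theta_i$ if there is one, and any member otherwise.

Since $P[i]\in\langle P\rangle$, one direction of the claim is clear, and so is the case $S_{\mathbf x}=\emptyset$. Otherwise let $\mathbf y\in\langle P\rangle\setminus S_{\mathbf x}|_{\mathbf K}$. Then $\mathbf y|_D\notin S_{\mathbf x}|_D$ for some component $D\subseteq\mathbf K$. Let $W$ be the union of the parts of $\pi(P)$ that meet $D$. It has at most $b^2$ variables. They are pairwise at distance at most $3$ and so have distinct colors. Hence some $\theta_i$ agrees with $\mathbf y$ on $D$ and leaves $W\setminus D$ unassigned.

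For each piece $(C,U)\in P$ that meets $D$, the member $\mathbf y|_C$ of $U$ is consistent with $\theta_i$. So $U[i]$ is consistent with $\theta_i$ too. Thus $P[i]$ agrees with $\mathbf y$ on $D$, and $P[i]\notin S_{\mathbf x}|_{\mathbf K}$. ∎

**Proof of Lemma 14.** In this proof, models are models of $\mathcal U$. Let $r=\lfloor\log s\rfloor$.

*Step 1: a rank bound.* Let $B$ be the rational matrix with rows $\mathit{int}(V)$ and columns $\mathit{int}(\mathbf Z\setminus V)$. Its entry is $1$ at models whose shape contains $V$, and $0$ elsewhere. The proof tree of such a model contains exactly one leaf or and-node with scope $V$. The models that use a given such node form a rectangle, since the subtree below it can be exchanged. Hence $\operatorname{rank}B\le s$.

The shape depends only on $\mathbf x$. So the submatrix for a fixed $\mathbf x$ is either zero or the indicator of $S_{\mathbf x}|_{\mathbf K}$. In the second case it is the Kronecker product of one nonzero matrix per component. A component that crosses $V$ contributes rank at least $2$, since its projection is prime and a $0/1$ matrix of rank one is a rectangle. Thus at most $r$ components cross $V$ when $V$ is in the shape of $\mathbf x$.

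*Step 2: active families.* Write $\mathbf z^C$ for the assignment $\mathbf z$ with those of its variables that lie in $C$ flipped. For a family $J$, write $\mathbf z^J$ for $\mathbf z^{\bigcup J}$. Call a family $J$ of candidates *active* if there is a model $\mathbf z$, with $V$ in its shape, such that for all $C\in J$
$$\mathbf z^C\text{ is a model}\quad\text{and}\quad\mathbf z^{C\cap V}\text{ is not.}$$
We call $\mathbf z$ a *witness*. Subfamilies of active families are active.

Two distinct candidates *conflict* if they intersect or are joined by an edge of $G$. A family without conflicts is *separated*. No component of any $S_{\mathbf x}$ meets two members of a separated family. Consequently:

$(*)$ Flipping subsets of several members of a separated family in a model gives a model if and only if each of these flips alone does.

*Step 3: a separated family $\mathcal D$ has at most $s^2$ active subfamilies.* For each active $J\subseteq\mathcal D$, fix a witness $\mathbf a_J\cup\mathbf c_J$ with $\mathbf a_J\in\mathit{int}(V)$ and $\mathbf c_J\in\mathit{int}(\mathbf Z\setminus V)$. For active $J,J'\subseteq\mathcal D$ define
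$$N(J,J')=\sum_{I\subseteq J}(-1)^{|I|}\,B\big(\mathbf a_J^{I},\mathbf c_{J'}\big)\,B\big(\mathbf a_J^{J\setminus I},\mathbf c_{J'}^{J'}\big).$$
The matrix $N$ arises from the Kronecker square of $B$ by taking linear combinations of rows and selecting columns. So $\operatorname{rank}N\le s^2$.

If $J=J'$, then by $(*)$ the term for $I=\emptyset$ is $1$ and all other terms vanish.

Now let $C\in J\setminus J'$. All assignments in the sum have the same outer part $\mathbf x$. If $B$ vanishes on $\mathbf x$, the sum is $0$. Otherwise let $H$ be the union of the components of $S_{\mathbf x}$ that meet $C$. It contains $C$ and is disjoint from all other members of $\mathcal D$. Within $H$, the two assignments of the term for $I$ therefore differ exactly on $C\cap V$. Exchanging their $H$-parts gives the two assignments of the term for $I\,\triangle\,\{C\}$. Since $H$ splits $S_{\mathbf x}$, one pair consists of models if and only if the other does. The two terms cancel, and $N(J,J')=0$.

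Thus $N(J,J')\ne0$ implies $J\subseteq J'$. Ordered by cardinality, $N$ is triangular with unit diagonal. So it has at most $s^2$ rows.

*Step 4: counting all separated active families.* Put $L=b(\Delta+2)^b$. The closed neighborhood of a candidate has at most $b(\Delta+1)$ vertices, and each vertex lies in at most $(\Delta+1)^{b-1}$ candidates. So a candidate conflicts with at most $L-1$ others.

Mark each candidate independently with probability $1/L$. Let $\mathcal D$ consist of the marked candidates that conflict with no marked candidate. Then $\mathcal D$ is separated. It includes a given separated family $J$ with probability at least
$$L^{-|J|}(1-1/L)^{(L-1)|J|}\ \ge\ (eL)^{-|J|}.$$
Taking expectations in Step 3 shows that there are at most $s^2(eL)^r$ separated active families with at most $r$ members.

*Step 5: listing them.* By $(*)$ and inclusion-exclusion, the number of witnesses of a separated family $J$ is
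$$\sum_{I\subseteq J}(-1)^{|I|}\,\big|\{\mathbf z:\ \mathbf z,\ \mathbf z^{J},\ \mathbf z^{V\cap\bigcup I}\text{ are models, and $V$ is in their shape}\}\big|.$$
For $|J|\le r$ there are at most $s$ terms. Each is computed by Lemma iii(b) with $d=3$. We can therefore list the families of Step 4 by starting from $\emptyset$ and adding one candidate at a time.

*Step 6: the list.* Call a candidate *near* $J$ if it can be reached from a member of $J$ by at most two conflicts. For each listed $J$, add to $\Lambda_V$ all families of at most $br$ disjoint candidates that cross $V$ and are near $J$. At most $rL^2$ candidates are near $J$, and $\sum_{i\le br}\binom{rL^2}{i}\le(eL^2)^{br}$. Hence
$$|\Lambda_V|\le s^2(eL)^r(eL^2)^{br}=s^{O(b^2\log(\Delta+2))}.$$

Let $\mathbf x$ and $\pi$ be as in the lemma, and let $D$ be a component of $S_{\mathbf x}|_{\mathbf K}$ that crosses $V$. Since $S_{\mathbf x}|_D$ is prime, it has members $\mathbf u_D$ and $\mathbf u'_D$ such that the assignment equal to $\mathbf u'_D$ on $D\cap V$ and to $\mathbf u_D$ on $D\setminus V$ is not a member. Let $C_D\subseteq D$ be the set on which $\mathbf u_D$ and $\mathbf u'_D$ differ.

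Any model that extends $\mathbf x$ and all $\mathbf u_D$ witnesses that the sets $C_D$ form an active family. By Step 1, this family has at most $r$ members. A maximal separated subfamily $J$ is therefore listed.

A part of $\pi$ that crosses $V$ lies in some crossing component $D$. As $D$ is a clique, the part equals or conflicts with $C_D$. By maximality, $C_D$ equals or conflicts with a member of $J$. So all crossing parts are near $J$, and there are at most $br$ of them. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 8.** By Lemma 11, assume $\mathbf E=\emptyset$. If $\mathbf K=\emptyset$, evaluate $\mathcal T^{\mathbf Z}$ bottom-up in the outer semiring, multiplying by $t(w(\text{tail}))$ at each and-node. This gives (1) in linear time.

Otherwise compute $G$, the weights $\gamma$, the number $d$ with the members $U[i]$, and the lists $\Lambda_V$. Then build $\mathcal U^d$. We say that a piece meets, crosses or lies in a set if its candidate does. A *state* of a scope $V$ is obtained from an entry of $\Lambda_V$ by choosing one piece for each of its candidates. There are at most $|\Lambda_V|\,s^{b2^b}$ states.

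Let $\nu$ be a node of $\mathcal U^d$ with scope $V$, and let $Q$ be a state of $V$. A *solution* for $(\nu,Q)$ is a proof tree of $\nu$ together with a set $P$ of pairwise disjoint pieces such that

1. the pieces of $P$ all meet $V$ and together cover $\mathbf K\cap V$;
2. the pieces of $P$ that cross $V$ are exactly those in $Q$;
3. for each scope $V'$ in the tree, the pieces of $P$ that cross $V'$ form a state of $V'$;
4. for each $(C,U)\in P$ and $y\in C\cap V$, the leaf for $y$ lists the literals of $y$ in $U[1],\dots,U[d]$.

The weight of a solution is the product of the outer labels in the tree (one per outer variable), its node weights, and the weights $\gamma$ of the pieces that lie in $V$. Let $F(\nu,Q)$ be the total weight of all solutions.

At a false node, $F$ is $0$. At a leaf there are at most three solutions, and we sum them directly. At an or-node, $F(\nu,Q)$ is the node's weight times the sum of $F(\nu',Q)$ over its children $\nu'$. At an and-node whose children $\nu_1,\nu_2$ have scopes $V_1,V_2$, we claim that
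$$F(\nu,Q)=\sum_{Q_1,Q_2}F(\nu_1,Q_1)\,F(\nu_2,Q_2)\prod_{(C,U)\in(Q_1\cup Q_2)\setminus Q}\gamma(C,U).\tag{3}$$
The sum is over the states $Q_1$ of $V_1$ and $Q_2$ of $V_2$ such that

- the pieces of $Q_1$ that meet $V_2$ are exactly the pieces of $Q_2$ that meet $V_1$, and
- the pieces of $Q_1\cup Q_2$ that do not lie in $V$ are exactly those in $Q$.

To prove (3), note that a solution for $(\nu,Q)$ restricts to solutions for the children by keeping the set $P_i$ of pieces that meet $V_i$. Their states satisfy both conditions.

Conversely, take solutions with sets $P_1,P_2$ for two such states. By the first condition, a piece of $P_1$ that meets $V_2$ also belongs to $P_2$, and vice versa. So a piece in $P_1\setminus P_2$ and a piece in $P_2\setminus P_1$ could intersect only outside $V$. Both would then belong to $Q$, whose pieces are disjoint. Hence $P_1\cup P_2$ gives a solution for $(\nu,Q)$, and the two constructions are inverse to each other. The pieces that lie in $V$ but in neither $V_i$ are those in $(Q_1\cup Q_2)\setminus Q$. This proves (3).

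Now consider the root with $Q=\emptyset$. Let $\Omega_{\mathbf x}$ be the set of partitions of $\mathbf K$ into candidates whose parts crossing $V$ form an entry of $\Lambda_V$ for every $V$ in the shape of $\mathbf x$. By Lemma iii(a), the solutions correspond to the pairs $(\mathbf x,P)$ where $P$ is a pattern with $\pi(P)\in\Omega_{\mathbf x}$ and $P[1],\dots,P[d]\in S_{\mathbf x}|_{\mathbf K}$. Such a solution has weight
$$\alpha_O(\mathbf x)\cdot t(w(S_{\mathbf x}|_{\mathbf R}))\cdot\gamma(P).$$
By Lemma 13, the condition on the $P[i]$ means $\langle P\rangle\subseteq S_{\mathbf x}|_{\mathbf K}$. By Lemma 14, $\Omega_{\mathbf x}$ includes all refinements of the partition into components. Lemma 12 and (1) now give $F(\text{root},\emptyset)=\mathrm{2AMC}(A)$.

The dynamic program is polynomial in $s^d$ and in the number of states. Together with the preprocessing, this gives time $|\mathcal T|^{(b+1)^{O(b)}\log(\Delta+2)}$. ∎

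**Proof of Lemma 6.** Arenas et al. (2026, Theorems 1.1 and 1.2) prove two results, each for infinitely many $n$. Some function $f$ of $n$ variables has a d-DNNF of size $O(n)$, while every DNNF for $\neg f$ has size $2^{\Omega(n)}$. Some function $g$ of $n$ variables has a structured d-DNNF of size $O(n)$, while every DNNF for $\neg g$ has size $n^{\Omega(\log n)}$. Here a DNNF need only satisfy the condition on and-nodes. A d-DNNF must also have pairwise inconsistent children at its or-nodes. A d-DNNF can be smoothed into an sd-DNNF in polynomial time, preserving structuredness.

(a) Smooth $\neg y\vee(y\wedge f)$. The variable $y$ is never forced true, so it is semi-defined. It is free exactly when $f$ holds. Let $\mathcal T$ be any $\mathbf X_O$-deterministic sd-DNNF for this theory. By Lemma i, the proof tree of $\mathbf x$ in $\mathcal T^{\mathbf X_O}$ has exactly one tail that mentions $y$, and this tail is $S_{\mathbf x}$. Replace each and-node whose tail is $\mathit{int}(\{y\})$ by false. The result is a DNNF for $\neg f$ of size $O(|\mathcal T|)$.

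(b) Take a new outer variable $x_0$ and smooth
$$\big(x_0\wedge(\neg y\vee(y\wedge g))\big)\vee(\neg x_0\wedge y).$$
This circuit is structured by the vtree that puts $x_0$ and then $y$ above the vtree of $g$. All three states of $y$ occur, since $g$ is not constant. The replacement from (a), followed by setting $x_0$ to true, turns any $\mathbf X_O$-deterministic sd-DNNF for this theory into a DNNF for $\neg g$. ∎

**Proof of Corollary 10.** Let $\mathbf Z=\mathbf X_O\cup\mathbf K$. Suppose that two children of an or-node are consistent with one assignment to $\mathbf Z$. Completing both in the same way gives two distinct models that agree on $\mathbf Z$, which contradicts definability. So $\mathcal T$ is $\mathbf Z$-deterministic, and Lemma i gives $\mathcal T^{\mathbf Z}$. For each $\mathbf x$, it has as many models extending $\mathbf x$ as $\mathcal T$ has.

Let $\mathcal T'$ be $\mathcal T\wedge q$ with each inner variable $y$ renamed to $y'$. Rename the leaves of the vtree accordingly, and give each leaf $y'$ with $y\in\mathbf K$ the new sibling $y$. After contracting unary and-nodes, $\mathcal T'$ and $\mathcal T^{\mathbf Z}$ both respect this vtree. Structured d-DNNFs on a common vtree can be conjoined in polynomial time (Pipatsrisawat and Darwiche, 2008). So we obtain a structured sd-DNNF for $\mathcal T'\wedge\mathcal T^{\mathbf Z}$.

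Let $\mathbf X_O$ and the primed variables be outer, with label $1$ on all primed literals. Let $\mathbf K$ be inner, over the semiring $\mathbb N$ with all labels $1$, and put $t(k)=1/k$ for $k>0$. Each model of $\mathcal T\wedge q$ extending $\mathbf x$ contributes $\alpha_O(\mathbf x)/|S_{\mathbf x}|$. So the value of this instance is SUCC$^{sm}(q)$. Each of its satisfiable conditioned theories is a conditioned theory of $\mathcal T^{\mathbf Z}$, so $\mathbf K$ is $(b,\Delta)$-decoupled. Theorem 8 applies under (Ring). ∎

### A.4 Proof of Theorem 15

Let $\varphi$ be a CNF with $n$ variables and $m\ge2$ clauses. An OBDD that reads every variable on every path translates into a structured sd-DNNF of linear size.

(a) Introduce an outer variable for each occurrence of a variable in $\varphi$. Let $f_1$ say that each clause is satisfied by its own occurrences. Let $f_0$ say that all occurrences of the same variable agree. Both have OBDDs of linear size, in different orders. Smooth $(y\wedge f_1)\vee(\neg y\wedge f_0)$ and set all labels to $1$. The MAP value is $2$ if and only if $\varphi$ is satisfiable.

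(b) After padding, divide the variables of $\varphi$ into $k=\lceil n/\ell\rceil$ groups of size $\ell$. Identify the assignments to a group with $1,\dots,\Delta$, where $\Delta=2^\ell$. For $1\le i\le m$, $1\le j\le k$ and $1\le a\le\Delta$, introduce an outer variable $x_{ija}$. Also introduce inner variables $u_{ija}$ if $i<m$ and $v_{ija}$ if $i>1$. The theory states the following.

- For each $i$ and $j$, exactly one $x_{ija}$ is true. Call its index $a(i,j)$.
- The assignment $a(i,1),\dots,a(i,k)$ satisfies clause $i$.
- The variables $u_{ija}$ and $v_{ija}$ are false for $a\ne a(i,j)$.
- For $i<m$, we have $u_{i,j,a(i,j)}\leftrightarrow v_{i+1,j,a(i+1,j)}$.

The components are the equivalent pairs and singletons. Each variable has at most $\Delta$ possible partners, so $\mathbf X_I$ is $(2,\Delta)$-decoupled.

Read the triples $(i,j,a)$ in lexicographic order, and within a triple read $x$, then $v$, then $u$. It suffices to store the last selected $u$-value of each group and a constant number of flags. This gives an OBDD of size $O(2^kmk\Delta)$.

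Let $\lambda_a=(a^2-1)/(2a)$ and $\mu_a=2a/(a^2+1)$. Negative literals get label $1$. The literals $u_{ija}$ and $v_{ija}$ get label $\lambda_a$. The literal $x_{ija}$ gets label $\mu_a$ if $i\in\{1,m\}$, and $\mu_a^2$ otherwise. An outer assignment that satisfies the first two constraints then has value
$$\prod_{i<m}\ \prod_{j\le k}\ \mu_{a(i,j)}\,\mu_{a(i+1,j)}\big(1+\lambda_{a(i,j)}\lambda_{a(i+1,j)}\big).$$
The vectors $(\mu_a,\mu_a\lambda_a)$ are distinct nonnegative unit vectors, and each factor is the inner product of two of them. So each factor lies in $[0,1]$, and it equals $1$ exactly if $a(i,j)=a(i+1,j)$. Hence the MAP value is $1$ if and only if $\varphi$ is satisfiable.

For fixed $\ell\ge2$, time $O(|\mathcal T|^{\ell-\varepsilon})$ would decide $\varphi$ in time $2^{(1-\varepsilon/\ell)n}\mathrm{poly}(n,m)$, contradicting SETH. For a 3-CNF and $\ell=\lceil\sqrt n\rceil$, we have $|\mathcal T|\le2^{O(\sqrt n)}$. Time $|\mathcal T|^{o(\log|\mathcal T|)}$ would then be $2^{o(n)}$, contradicting ETH.

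(c) Divide the variables of $\varphi$ into $2^b$ groups of size at most $\lceil n/2^b\rceil$. Index the groups by the assignments $\mathbf y$ to $b$ inner variables. The outer variables are $m$ copies of the variables of $\varphi$. Given $\mathbf y$, the theory states that copy $i$ satisfies clause $i$ for all $i$, and that all copies agree on group $\mathbf y$.

Reading $\mathbf y$ first and then the copies in order gives an OBDD of size $O_b(2^{n/2^b}nm)$. With all labels $1$, the MAP value is $2^b$ if and only if $\varphi$ is satisfiable. Time $O(|\mathcal T|^{2^b-\varepsilon})$ would thus decide $\varphi$ in time $2^{(1-\varepsilon/2^b)n}\mathrm{poly}(n,m)$, contradicting SETH. ∎
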